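\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,times,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Po}{P_{\Omega}}
\newcommand{\inner}[1]{\langle #1\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\err}{\mathcal{E}}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{A Short Proof that Matrix Completion has No Spurious Local Minimum}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Positive semidefinite matrix completion is often solved by local search over a low rank factor $X$. Ge, Lee and Ma proved that, once large rows of $X$ are penalized, every local minimum recovers the target matrix. We give a short proof of their theorem, including its robust form and its whole range of penalty weights, under a weaker sampling assumption. The proof compares two numbers, $\norm{X\Delta^\top}_F$ and $\norm{\Delta\Delta^\top}_F$, where $\Delta$ is the error in the factor. A vanishing gradient makes the first much smaller than the second, and a positive semidefinite Hessian forbids this unless $\Delta=0$. We need no bound on the rows of critical points, no separate local analysis, no isometry theorem on the tangent space, and no estimate for the Hessian of the penalty. The only result we import is the matrix Bernstein inequality.
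\end{abstract}

\section{Introduction}

In matrix completion we see the entries of a low rank matrix on a random set $\Omega$ and want to fill in the others. When the target is $M=ZZ^\top$ with $Z\in\R^{d\times r}$, a standard approach is to run a local search method on
\begin{equation}\label{eq:obj}
f(X)=\frac12\sum_{(i,j)\in\Omega}\big[(XX^\top)_{ij}-M_{ij}\big]^2+\lambda R(X),
\qquad R(X)=\sum_{i=1}^d\big(\norm{X_i}-\alpha\big)_+^4 ,
\end{equation}
where $X\in\R^{d\times r}$ has rows $X_1,\dots,X_d$. Ge, Lee and Ma~\cite{GLM} explained why this works without a careful initialization: although $f$ is not convex, all of its local minima are global.

Their proof is long. Shorter arguments were found by Ge, Jin and Zheng~\cite{GJZ} and by Chen and Li~\cite{CL}. Both have to control the curvature of the regularizer, and both impose an upper bound on $\lambda$ that the original theorem does not have. In this paper we give a proof that has fewer ingredients and needs no such bound.

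\subsection{Main results}

We work in the model of~\cite{GLM}. The set $\Omega$ is symmetric, and the pairs $(i,j)$ with $i\le j$ belong to it independently with probability $p$. We assume $d\ge 2$.

\begin{assumption}\label{as:inc}
The matrix $Z$ has rank $r$ and condition number $\kappa=\sigma_{\max}(Z)/\sigma_{\min}(Z)$, and is scaled so that $\norm{Z}_F^2=r$. Its rows satisfy $\norm{Z_i}\le\nu:=\mu\sqrt{r/d}$.
\end{assumption}

We write $\sigma=\sigma_{\min}(Z)$. The scaling gives $\mu\ge1$ and $1/\kappa\le\sigma\le1$.

\begin{theorem}[Informal]\label{thm:informal}
Choose $\alpha$ and $\lambda$ as in~\cite{GLM}, and let $p\gtrsim\mu^4\kappa^8r^4(\log d)/d$. With high probability, every local minimum of $f$ satisfies $XX^\top=M$, and every point with a small gradient and an almost positive semidefinite Hessian is close to a global minimum.
\end{theorem}

The precise statement is Theorem~\ref{thm:main}. It contains both assertions of the main theorem of Ge, Lee and Ma~\cite[Theorem~5.3]{GLM}, which assumes the larger rate $p\gtrsim\max\{\mu^6\kappa^{16}r^4,\mu^4\kappa^4r^6\}(\log^2d)/d$.

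\subsection{Related Work}

\paragraph{Earlier proofs.}
The argument of~\cite{GLM} bounds the rows of a critical point, uses covering arguments to place every local minimum near a solution, and finishes with the local analysis of Sun and Luo~\cite{SL}. Ge, Jin and Zheng~\cite{GJZ} test both optimality conditions along one direction, the aligned error $\Delta$. For matrix completion they need
\begin{enumerate}
\item[(i)] a bound on the rows of critical points;
\item[(ii)] separate sampling estimates for small and for large $\Delta$;
\item[(iii)] the theorem that sampling is nearly an isometry on the tangent space at $M$~\cite{CR,Recht};
\item[(iv)] inequalities bounding $\norm{\Delta\Delta^\top}_F$ and $\norm{\Delta}_F$ by $\norm{XX^\top-M}_F$;
\item[(v)] a comparison between the Hessian and the gradient of $R$.
\end{enumerate}
Chen and Li~\cite{CL} remove (i) and (ii). Theirs is the simplest proof we know, and the closest to ours. Step (v) restricts the weight: \cite{GJZ} requires $\lambda\alpha^2=O(p\sigma^2)$ in our normalization, and \cite{CL} confines $\lambda$ to a window of ratio two.

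We also remove (iii)--(v). Step (v) disappears because our Hessian direction does not move the penalized rows, at the price of one short estimate (Lemma~\ref{lem:trunc}). Steps (iii) and (iv) disappear because we track $X\Delta^\top$ instead of $XX^\top-M$. Its sampled norm can be handled one column at a time, and the algebra reduces to one trace identity and the triangle inequality. On the other hand, for its own choice of parameters \cite{CL} has a better sampling rate than ours, quadratic in $r$.

\paragraph{Ideas we borrow.}
The alignment of $Z$ with $X$ and the positivity it yields are standard~\cite{Tu,GJZ}. Combining the two optimality conditions linearly follows~\cite{GJZ}. Hessian directions supported on the unpenalized rows appear in~\cite[Lemma~5.6]{GLM}, where they bound $\sigma_{\min}(X)$ from below. The spectral inequality~\eqref{eq:mixing}, applied to tensor products of rows, is~\cite[Lemma~4.4]{CL} and has precursors in~\cite{BJ,LLR}. Letting the regularizer absorb the resulting quartic error is also from~\cite{CL}. Conditions like~\eqref{eq:event}, which pair a spectral gap with control of each row's sample, were used for deterministic completion in~\cite{BJ}.

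\paragraph{Other measurement models.}
McRae~\cite{McRae} recently proved a general landscape theorem that requires upper isometry only on the tangent space. As noted there, its lower isometry hypothesis fails for entrywise sampling, so it does not cover~\eqref{eq:obj}.

\section{Preliminaries}

\subsection{Notations}

We write $\norm{\cdot}$ for the Euclidean and spectral norms, $\norm{\cdot}_F$ for the Frobenius norm, and $\inner{A,B}=\tr(A^\top B)$. The $i$-th row of $A$ is the row vector $A_i$. For $H\subseteq[d]$, the matrix $A_H$ keeps the rows of $A$ in $H$ and is zero elsewhere. Likewise $\Po(A)$ keeps the entries in $\Omega$. Our sampled inner product is \emph{normalized}:
\[
\inner{A,B}_\Omega=\frac1p\sum_{(i,j)\in\Omega}A_{ij}B_{ij},\qquad \norm{A}_\Omega^2=\inner{A,A}_\Omega .
\]
It is unchanged when both arguments are transposed. If $W$ is the symmetric matrix with entries $W_{ij}=p^{-1}\mathbf 1_{(i,j)\in\Omega}-1$, then
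\begin{equation}\label{eq:dev}
\inner{A,B}_\Omega-\inner{A,B}=\sum_{i,j}W_{ij}A_{ij}B_{ij}.
\end{equation}

Given a point $X$, take a singular value decomposition $Z^\top X=O_1\Sigma O_2^\top$ and replace $Z$ by $ZO_1O_2^\top$. This preserves $M$ and Assumption~\ref{as:inc}, and makes $Z^\top X$ \emph{symmetric and positive semidefinite}. We always make this choice, and we set
\[
\Delta=X-Z,\qquad a=\norm{X\Delta^\top}_F,\qquad b=\norm{\Delta\Delta^\top}_F=\norm{\Delta^\top\Delta}_F .
\]
The residual is
\begin{equation}\label{eq:D}
D:=XX^\top-M=X\Delta^\top+\Delta Z^\top=X\Delta^\top+\Delta X^\top-\Delta\Delta^\top .
\end{equation}
By the triangle inequality, $a$ and $b$ control both measures of error:
\begin{equation}\label{eq:size}
\norm{D}_F\le 2a+b,\qquad \sigma\norm{\Delta}_F\le\norm{Z\Delta^\top}_F\le a+b .
\end{equation}

\subsection{Necessary conditions for optimality}

The function $f$ is twice continuously differentiable, so a local minimum has $\nabla f(X)=0$ and $\nabla^2f(X)\succeq0$. Let $\nabla^2f(X)[V]$ denote the quadratic form of the Hessian at $V\in\R^{d\times r}$. Expanding $f(X+tV)$ in $t$ gives
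\begin{align}
\inner{\nabla f(X),V}&=2p\inner{D,XV^\top}_\Omega+\lambda\inner{\nabla R(X),V},\label{eq:grad}\\
\nabla^2f(X)[V]&=p\norm{XV^\top+VX^\top}_\Omega^2+2p\inner{D,VV^\top}_\Omega+\lambda\nabla^2R(X)[V].\label{eq:hess}
\end{align}

\section{Proof Strategy: compare $X\Delta^\top$ with $\Delta\Delta^\top$}\label{sec:strategy}

As a warm-up, consider the fully observed objective $g(X)=\frac12\norm{XX^\top-M}_F^2$, in any rank. The gradient controls $a$.

\begin{claim}\label{cl:first}
If $\nabla g(X)=0$, then $a=0$. Moreover, every $X$ satisfies
\begin{equation}\label{eq:popgrad}
200\inner{D,X\Delta^\top}\ge14a^2-\tfrac14b^2 .
\end{equation}
\end{claim}

\begin{proof}
Let $G=\Delta^\top\Delta$ and $P=\Delta^\top X=X^\top X-Z^\top X$. Both are symmetric, and $\Delta^\top Z=P-G$. The number $\beta=\inner{Z^\top X,G}$ is nonnegative, being an inner product of positive semidefinite matrices. Using~\eqref{eq:D},
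\[
a^2=\inner{X^\top X,G}=\inner{P,G}+\beta,\qquad
\inner{D,X\Delta^\top}=a^2+\tr\big((P-G)P\big)=\norm{P}_F^2+\beta .
\]
Since $\inner{\nabla g(X),\Delta}=2\inner{D,X\Delta^\top}$, a critical point has $P=0$ and $\beta=0$, and hence $a=0$. In general $14\inner{P,G}\le196\norm{P}_F^2+b^2/4$, which gives~\eqref{eq:popgrad}.
\end{proof}

The Hessian controls $b$ in terms of $a$.

\begin{claim}\label{cl:second}
Every $X$ satisfies $\nabla^2g(X)[\Delta]\le8a^2-b^2$.
\end{claim}

\begin{proof}
Let $T=X\Delta^\top+\Delta X^\top$, so that $D=T-\Delta\Delta^\top$ and $\norm{T}_F\le2a$. Then
\[
\nabla^2g(X)[\Delta]=\norm{T}_F^2+2\inner{T,\Delta\Delta^\top}-2b^2\le2\norm{T}_F^2-b^2\le 8a^2-b^2.\qedhere
\]
\end{proof}

A local minimum of $g$ therefore has $a=0$, then $b=0$, and so $X=Z$.

\paragraph{Passing to partial observations.}
The constant $8$ in Claim~\ref{cl:second} played no role, and we use this freedom to avoid the curvature of $R$. We still test the gradient along $\Delta$, where the regularizer helps because it is convex. We test the Hessian along $\Delta$ with the penalized rows set to zero, so that the regularizer does not appear. Apart from sampling errors, this only turns $8a^2-b^2$ into $12a^2-\frac34b^2$, which~\eqref{eq:popgrad} still dominates.

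\section{Rank-$r$ case with partial observations}\label{sec:main}

Here is the precise form of Theorem~\ref{thm:informal}.

\begin{theorem}\label{thm:main}
Suppose Assumption~\ref{as:inc} holds and $p\ge C\mu^4\kappa^8r^4(\log d)/d$ for a sufficiently large absolute constant $C$. Let $\alpha=32\mu\kappa r/\sqrt d$ and $\lambda\ge\mu^2rp/\alpha^2$. With probability at least $1-d^{-10}$, the following holds for all $X\in\R^{d\times r}$ and $\delta\ge0$. If $\norm{\nabla f(X)}_F\le\delta$ and $\nabla^2f(X)\succeq-\frac{1}{16}p\sigma^2 I$, then
\begin{equation}\label{eq:bound}
\norm{XX^\top-M}_F\le\frac{1600\,\delta}{p\sigma}
\qquad\text{and}\qquad
\norm{\Delta}_F\le\frac{1600\,\delta}{p\sigma^2}.
\end{equation}
In particular, the two conclusions of~\cite[Theorem~5.3]{GLM} hold:
\begin{enumerate}
\item[(a)] Every local minimum $X$ of $f$ has $XX^\top=M$ and $f(X)=0$.
\item[(b)] If $\norm{\nabla f(X)}_F\le\delta\le p\sigma^3/C$ and $\nabla^2f(X)\succeq-C^{-1}\mu^2\kappa r^2\sqrt{p/d}\;I$, then $\norm{XX^\top-M}_F^2\le\delta/p$.
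\end{enumerate}
\end{theorem}

All we use about $\Omega$ is that, for some $\theta>0$,
\begin{equation}\label{eq:event}
\norm{W}\le\theta
\qquad\text{and}\qquad
\Big\lVert\sum_iW_{ij}Z_i^\top Z_i\Big\rVert\le\theta\nu^2\quad\text{for every } j\in[d].
\end{equation}
Multiplying $Z$ on the right by an orthogonal matrix does not affect these bounds, so they do not depend on $X$. By Bernstein's inequality they hold with high probability for $\theta=6\sqrt{d(\log d)/p}$ (Lemma~\ref{lem:conc}). All we use about the parameters is that
\begin{equation}\label{eq:params}
\alpha\ge5r^{1/4}\nu,\qquad \theta\alpha^2\le10^{-5}\sigma^2,\qquad \lambda\ge100p\theta .
\end{equation}
Until the proof of Theorem~\ref{thm:main} we assume~\eqref{eq:event} and~\eqref{eq:params}, and the argument is deterministic. Fix an arbitrary $X$ and define
\[
H=\{i:\norm{X_i}\ge\alpha\},\qquad V=\Delta-\Delta_H,\qquad
m_i=\norm{X_i}+\nu,\qquad \err=\theta\sum_im_i^2\norm{\Delta_i}^2 .
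\]

We first show that $\err$ bounds the three sampling errors that we will meet.

\begin{lemma}\label{lem:sampling}
We have $\err\le16\theta\big(\alpha^2\norm{\Delta}_F^2+R(X)\big)$, and
\begin{align}
\big|\norm{VV^\top}_\Omega^2-\norm{VV^\top}_F^2\big|&\le\err,\label{eq:s1}\\
\big|\inner{\Delta Z^\top,X\Delta^\top}_\Omega-\inner{\Delta Z^\top,X\Delta^\top}\big|&\le\err,\label{eq:s2}\\
\big|\norm{X\Delta^\top}_\Omega^2-a^2\big|&\le2\err.\label{eq:s3}
\end{align}
\end{lemma}

\begin{proof}
The $i$-th rows of $X$, $Z$, $X+Z$ and $\Delta$ all have norm at most $m_i$. If $m_i\le4\alpha$, then $m_i^2\norm{\Delta_i}^2\le16\alpha^2\norm{\Delta_i}^2$. Otherwise $\norm{X_i}-\alpha\ge m_i-2\alpha\ge m_i/2$, so $m_i^2\norm{\Delta_i}^2\le m_i^4\le16(\norm{X_i}-\alpha)_+^4$. Summing over $i$ gives the bound on $\err$.

Let $u_i,v_i$ be vectors of norm at most $m_i\norm{\Delta_i}$. By Cauchy--Schwarz,
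\begin{equation}\label{eq:mixing}
\Big|\sum_{i,j}W_{ij}\inner{u_i,v_j}\Big|\le\norm{W}\Big(\sum_i\norm{u_i}^2\Big)^{1/2}\Big(\sum_j\norm{v_j}^2\Big)^{1/2}\le\err .
\end{equation}
By~\eqref{eq:dev}, the three errors are obtained by summing $W_{ij}$ against
\begin{align*}
\inner{V_i,V_j}^2&=\inner{V_i\otimes V_i,\;V_j\otimes V_j},\\
\inner{\Delta_i,Z_j}\inner{X_i,\Delta_j}&=\inner{\Delta_i\otimes X_i,\;Z_j\otimes\Delta_j},\\
\inner{X_i,\Delta_j}^2&=\inner{\Delta_i\otimes(X_i+Z_i),\;\Delta_j\otimes\Delta_j}+\inner{Z_i,\Delta_j}^2 .
\end{align*}
Inequality~\eqref{eq:mixing} applies to each inner product of tensors. By~\eqref{eq:event}, the one remaining term contributes
\[
\Big|\sum_j\Delta_j\Big(\sum_iW_{ij}Z_i^\top Z_i\Big)\Delta_j^\top\Big|\le\theta\nu^2\norm{\Delta}_F^2\le\err.\qedhere
\]
\end{proof}

The counterpart of Claim~\ref{cl:first} follows at once.

\begin{lemma}\label{lem:first}
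$100\inner{\nabla f(X),\Delta}\ge p\big(14a^2-\tfrac14b^2-600\err\big)+100\lambda R(X)$.
\end{lemma}

\begin{proof}
Since $D=X\Delta^\top+\Delta Z^\top$, the bounds~\eqref{eq:s2} and~\eqref{eq:s3} give $\inner{D,X\Delta^\top}_\Omega\ge\inner{D,X\Delta^\top}-3\err$. Since $R$ is convex, $\inner{\nabla R(X),\Delta}\ge R(X)-R(Z)=R(X)$. Substitute both into~\eqref{eq:grad} and apply~\eqref{eq:popgrad}.
\end{proof}

Before turning to the Hessian, we check that deleting the rows in $H$ costs little. On those rows $\Delta_i$ is close to $X_i$, so their contribution to $b$ is already accounted for by $a$.

\begin{lemma}\label{lem:trunc}
$\norm{VV^\top}_F^2\ge\frac34b^2-4a^2$.
\end{lemma}

\begin{proof}
For $i\in H$ we have $\norm{\Delta_i}\ge\alpha-\nu\ge4r^{1/4}\norm{Z_i}$. Also $\norm{\Delta}_F^2=\tr(\Delta^\top\Delta)\le\sqrt r\,b$ and $\norm{\Delta}^2\le b$. Hence $\norm{Z_H}_F^2\le b/16$ and $\norm{Z_H\Delta^\top}_F^2\le b^2/16$. The matrix $VV^\top$ is $\Delta\Delta^\top$ with the rows and columns in $H$ set to zero, so
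\[
b^2-\norm{VV^\top}_F^2\le2\norm{\Delta_H\Delta^\top}_F^2\le4\norm{X_H\Delta^\top}_F^2+4\norm{Z_H\Delta^\top}_F^2\le4a^2+\tfrac14b^2.\qedhere
\]
\end{proof}

We can now repeat the proof of Claim~\ref{cl:second} with $V$ in place of $\Delta$.

\begin{lemma}\label{lem:second}
$\nabla^2f(X)[V]\le p\big(12a^2-\tfrac34b^2+17\err\big)$.
\end{lemma}

\begin{proof}
The direction $V$ moves only rows of norm less than $\alpha$. Thus $R(X+tV)$ is constant for small $|t|$, and the last term of~\eqref{eq:hess} vanishes. Let $T=XV^\top+VX^\top$. The matrix $VV^\top$ is supported on $H^c\times H^c$, where $D$ agrees with $T-VV^\top$ by~\eqref{eq:D}. Therefore
\[
\frac1p\nabla^2f(X)[V]=\norm{T}_\Omega^2+2\inner{T,VV^\top}_\Omega-2\norm{VV^\top}_\Omega^2\le2\norm{T}_\Omega^2-\norm{VV^\top}_\Omega^2 .
\]
Since $XV^\top$ is $X\Delta^\top$ with some columns set to zero, $\norm{T}_\Omega\le2\norm{X\Delta^\top}_\Omega$. By~\eqref{eq:s1} and~\eqref{eq:s3}, the right side is at most $8a^2-\norm{VV^\top}_F^2+17\err$. Lemma~\ref{lem:trunc} finishes the proof.
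\end{proof}

Subtracting the two estimates gives one inequality that holds on the whole space.

\begin{proposition}\label{prop:key}
Under~\eqref{eq:event} and~\eqref{eq:params}, every $X\in\R^{d\times r}$ satisfies
\begin{equation}\label{eq:key}
100\inner{\nabla f(X),\Delta}-\nabla^2f(X)[V]\ \ge\ \frac p8\,s^2,\qquad\text{where } s=2a+b .
\end{equation}
\end{proposition}

\begin{proof}
By Lemmas~\ref{lem:first} and~\ref{lem:second}, the left side is at least $p(2a^2+\frac12b^2)-617p\err+100\lambda R(X)$. We have $2a^2+\frac12b^2\ge s^2/4$. By Lemma~\ref{lem:sampling}, \eqref{eq:params} and~\eqref{eq:size},
\[
617p\err\le10^4p\theta\alpha^2\norm{\Delta}_F^2+10^4p\theta R(X)\le\frac{p}{10}s^2+100\lambda R(X).
\]
The claim follows because $\frac14-\frac1{10}\ge\frac18$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:conc}, condition~\eqref{eq:event} holds for $\theta=6\sqrt{d(\log d)/p}$ with probability at least $1-d^{-10}$. Condition~\eqref{eq:params} holds for large $C$, since $\alpha=32\kappa\sqrt r\,\nu$ and
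\[
\theta\alpha^2=6144\,\mu^2\kappa^2r^2\sqrt{\frac{\log d}{pd}}\le\frac{6144}{\sqrt C\,\kappa^2}\le10^{-5}\sigma^2,
\qquad
\lambda\ge\frac p{\alpha^2}\ge10^5p\theta .
\]
Let $X$ satisfy the hypotheses on the gradient and the Hessian. By~\eqref{eq:size} we have $\norm{V}_F\le\norm{\Delta}_F\le s/\sigma$, so~\eqref{eq:key} gives
\[
\frac p8s^2\le\frac{100\,\delta s}{\sigma}+\frac p{16}s^2 .
\]
Hence $s\le1600\,\delta/(p\sigma)$, and~\eqref{eq:bound} follows from~\eqref{eq:size}.

For (a), take $\delta=0$. Then $X$ equals the aligned $Z$, so $XX^\top=M$ and $f(X)=0$. For (b), note that $\sqrt{pd}\ge\mu^2\kappa^4r^2$, so $C^{-1}\mu^2\kappa r^2\sqrt{p/d}\le p/(C\kappa^3)\le p\sigma^2/16$. Thus~\eqref{eq:bound} applies, and together with $\delta\le p\sigma^3/C$ it gives $\norm{XX^\top-M}_F^2\le(1600^2\sigma/C)\,\delta/p\le\delta/p$.
\end{proof}

\paragraph{Handling noise.}
Suppose we observe $M+N$ instead of $M$, with $N$ symmetric. Up to a constant, this adds $-\inner{\Po(N),XX^\top}$ to $f$. The left side of~\eqref{eq:key} changes by $-200\inner{\Po(N),X\Delta^\top}+2\inner{\Po(N),VV^\top}$. As $X\Delta^\top$ and $VV^\top$ have rank at most $r$, this is at most $100\sqrt r\,\norm{\Po(N)}\,s$ in absolute value. So under~\eqref{eq:event} and~\eqref{eq:params}, every local minimum of the noisy objective satisfies $\norm{XX^\top-M}_F\le800\sqrt r\,\norm{\Po(N)}/p$.

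\section{Conclusions}

The theorem of Ge, Lee and Ma follows from the single inequality~\eqref{eq:key}, in which the gradient is tested along the error and the Hessian along its unpenalized rows. With the smallest threshold that~\eqref{eq:params} allows, $\alpha=5r^{1/4}\nu$, the same proof works for $p\gtrsim\mu^4\kappa^4r^3(\log d)/d$ and every $\lambda\ge600\sqrt{pd\log d}$. The factor $r^{1/4}$ is used only in Lemma~\ref{lem:trunc}. Can another Hessian direction avoid it? That would give the quadratic dependence on $r$ of~\cite{CL} for arbitrarily large $\lambda$.

\appendix

\section{Concentration inequality}

We use the matrix Bernstein inequality~\cite[Theorem~1.4]{Tropp} in its two-sided form. Let $S_k$ be finitely many independent symmetric $n\times n$ random matrices with $\mathbb E S_k=0$, $\norm{S_k}\le L$ almost surely, and $\norm{\sum_k\mathbb ES_k^2}\le v$. Then for all $t>0$,
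\[
\mathbb P\Big[\Big\lVert\sum_kS_k\Big\rVert\ge t\Big]\le2n\exp\Big(-\frac{t^2/2}{v+Lt/3}\Big).
\]

\begin{lemma}\label{lem:conc}
If $pd\ge36\log d$, then with probability at least $1-d^{-10}$ condition~\eqref{eq:event} holds for $\theta=6\sqrt{d(\log d)/p}$.
\end{lemma}

\begin{proof}
The variables $W_{ij}$ with $i\le j$ are independent and centered, with $|W_{ij}|\le1/p$ and $\mathbb EW_{ij}^2\le1/p$. In particular, the entries within any one column of $W$ are independent. Let $E_{ii}=e_ie_i^\top$, and $E_{ij}=e_ie_j^\top+e_je_i^\top$ for $i<j$, so that $\sum_{i\le j}E_{ij}^2=dI$. We must bound by $\theta$ the norms of the $d+1$ matrices
\[
W=\sum_{i\le j}W_{ij}E_{ij}
\qquad\text{and}\qquad
\sum_iW_{ij}\,\frac{Z_i^\top Z_i}{\nu^2}\quad(j\in[d]).
\]
In each sum the fixed matrices have norm at most $1$, and the sum of their squares has norm at most $d$. So Bernstein's inequality applies with $n\le d$, $L=1/p$ and $v=d/p$. Since $\theta\le d$, each bound fails with probability at most $2d\exp(-3p\theta^2/(8d))=2d^{-12.5}$. The hypothesis forces $d\ge3$, so the total failure probability is at most $2(d+1)d^{-12.5}\le d^{-10}$.
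\end{proof}

\end{document}
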